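# ASYMPTOTIC NORMALITY OF THE KERNEL HAZARD ESTIMATOR FOR RANDOMLY CENSORED DATA BY DIRECT LINEARIZATION

Claude

*Autonomous unpublished manuscript*

A short proof is given of the Tanner–Wong central limit theorem for the kernel hazard estimator. The kernel is square integrable and compatible with the lifetime and censoring distributions, and the hazard is continuous and positive at the point of estimation. The number at risk is replaced by one plus its mean, the error is bounded in mean square, and Lindeberg's theorem is applied to the resulting independent sum.

*AMS subject classification.* 62G05, 62G20, 62N01.

*Key words and phrases.* Random censorship, hazard rate, kernel estimator, Lindeberg condition.

## 1. Introduction.

Let lifetimes $T_1,\dots,T_n$ and censoring times $C_1,\dots,C_n$ be independent samples from cdf's $F_T$ and $F_C$. The data are $X_i=\min(T_i,C_i)$ and $\delta_i=I_{[T_i\le C_i]}$. Write $F$ and $f$ for the cdf and density of $X_i$, and put
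$$S=1-F=(1-F_T)(1-F_C).$$
The number at risk at time $y$, $Y(y)=\#\{i:X_i\ge y\}$, is binomial with parameters $n$ and $S(y)$. The hazard rate $\lambda=f_T/(1-F_T)$, assumed continuous, is estimated at a fixed $x$ with $0<F(x)<1$ by
$$\hat\lambda=\sum_{i=1}^n \delta_iK_h(x-X_i)/Y(X_i),\qquad K_h(y)=h^{-1}K(y/h),$$
where $K$ is a symmetric probability density with $K(t)=o(t^{-1})$ at infinity.

Theorem 3 of Tanner and Wong (1983), cited below as TW, states that the standardized $\hat\lambda$ is asymptotically normal when $h\to0$, $nh\to\infty$, and the tails of $K$ are compatible with $F_T$ and with $F_C$. Two further conditions are tacit there, and we assume them throughout:
$$\int K^2(t)\,dt<\infty,\qquad \lambda(x)>0.$$
The proof in TW uses both, and neither can be omitted. If $\lambda(x)>0$ and $\int K^2=\infty$, the variance is infinite for small $h$. If $\lambda$ vanishes near $x$ and $K$ has compact support, it is zero for small $h$.

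We prove this theorem by replacing $1/Y$ with the nonrandom weight $1/(1+nS)$. Section 2 bounds the error of the replacement, and Section 3 checks Lindeberg's condition. No result on censored data or martingales is assumed.

TW compute the exact variance of $\hat\lambda$, expand it by arguments of Watson and Leadbetter (1964), compute the projection of Hájek (1968), and then match variances and bound third moments. Breuil and Kaakaï (2025) follow the same route for associated kernels. None of these steps is needed here. The closest argument to ours, and the shortest earlier one we know, is that of Ramlau-Hansen (1983). It treats kernels of compact support and rests on a martingale central limit theorem. Diehl and Stute (1988) and Lo, Mack and Wang (1989) obtain normality of kernel density and hazard estimators from i.i.d. representations on intervals where $S$ stays away from zero. The theorem of TW cannot be reduced to such local results by discarding the tails of the kernel, because under its hypotheses the tails may carry almost all of the variance (Remark (iii) below).

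Several of our ingredients are standard. The compensated measure $M$ and the identities of Lemma 1 come from the counting process approach of Aalen (1978); we include a direct proof. Passing from a random integrand to a deterministic one is a familiar device in that theory; see Andersen, Borgan, Gill and Keiding (1993) and Akritas (2000). The inverse binomial moment is in Chao and Strawderman (1972). What we add is the weight $1/(1+nS)$ and the resulting bound of Theorem 1. This bound holds over the whole range of the data, including times at which few or no items remain at risk.

## 2. Mean, variance and linear approximation.

Write $d\Lambda=\lambda(y)\,dy$ and $\|U\|=(EU^2)^{1/2}$. Integrals in $y$ are taken over $\{S>0\}$, which almost surely contains all the $X_i$. Put
$$g(y)=K_h(x-y),\qquad \varphi=\frac{g}{1+nS}.$$
An uncensored observation has subdensity $f_T(1-F_C)=S\lambda\le f$. Hence, whenever $\int|\psi|S\,d\Lambda<\infty$,
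$$E\,\delta_i\psi(X_i)=\int\psi S\,d\Lambda=E\int_{y\le X_i}\psi\,d\Lambda.\tag{1}$$
Define random signed measures $M_i$ and $M=\sum M_i$ by
$$\int\psi\,dM_i=\delta_i\psi(X_i)-\int_{y\le X_i}\psi\,d\Lambda .$$
By (1), this integral has mean zero.

**LEMMA 1.** *Suppose $\int(g+g^2)\,d\Lambda<\infty$. Let $H(y)=b(y,Y(y))$, where $b$ is nonrandom and measurable and $|b(y,k)|\le g(y)$. Then*
$$E\int H\,dM=0,\qquad E\Big(\int H\,dM\Big)^2=E\int H^2Y\,d\Lambda .$$

PROOF. The variable $\sum\delta_ig(X_i)+n\int g\,d\Lambda$ is square integrable by (1), and $\int g^2d\Lambda<\infty$. So all the integrals and expectations below converge absolutely.

Let $Q(y)$ be any one of $H(y)$, $H^2(y)$ and $H(y)\int_{z<y}H\,dM$. If $X_i\ge y$, then item $i$ adds exactly one to $Y(z)$ for every $z\le y$, and $dM_i=-d\Lambda$ on $\{z<y\}$. On this event, therefore, $Q(y)$ equals a function $Q_i(y)$ of $y$ and the other $n-1$ observations. Since $M_i$ has no mass beyond $X_i$, we have $\int Q\,dM_i=\int Q_i\,dM_i$. Given the other observations, this has mean zero by (1). Thus $E\int Q\,dM=0$.

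The choice $Q=H$ gives the first identity. For the second, write the square as a double integral and separate the diagonal. There are almost surely no ties, so the diagonal contributes $\sum\delta_iH^2(X_i)$, and
$$\Big(\int H\,dM\Big)^2=2\int\Big[H(y)\int_{z<y}H\,dM\Big]dM(y)+\int H^2\,dM+\int H^2Y\,d\Lambda .$$
The first two terms on the right have mean zero. □

Our approximation to $\hat\lambda-E\hat\lambda$ is the sum of i.i.d. terms
$$L=\int\varphi\,dM=\sum_{i=1}^n\xi_i,\qquad \xi_i=\delta_i\varphi(X_i)-\int_{y\le X_i}\varphi\,d\Lambda .$$
Under the hypothesis of Lemma 1 it has mean zero and variance
$$\sigma_n^2=n\int\varphi^2S\,d\Lambda .$$

**THEOREM 1.** *If $\int(g+g^2)\,d\Lambda<\infty$, then $E\hat\lambda=\int(1-F^n)g\,d\Lambda$ and*
$$\|\hat\lambda-E\hat\lambda-L\|\le\Big(10\int\varphi^2\,d\Lambda\Big)^{1/2}+2\int\varphi\,d\Lambda .$$

PROOF. Let $H=g/Y-\varphi$ where $Y>0$, and $H=0$ elsewhere. Then $|H|\le g$. Since $M$ has no mass where $Y=0$, the definitions give
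$$\hat\lambda-\int g\,d\Lambda-L=\int H\,dM-\int I_{[Y=0]}\,g\,d\Lambda .\tag{2}$$
Taking expectations yields the formula for the mean. Centering does not increase $\|\cdot\|$, so it remains to bound the norms of the two terms on the right.

Fix $y$, and put $m=nS(y)$ and $Z=Y(y)+1$. The identity $\binom nk/(k+1)=\binom{n+1}{k+1}/(n+1)$ gives
$$EZ^{-1}=\frac{1-F^{n+1}}{(n+1)S}\le\min(1,m^{-1}).$$
Since $1/Y\le2/Z$ when $Y>0$,
$$E(H^2Y)\le2\varphi^2\,E\frac{(m+2-Z)^2}{Z}=2\varphi^2\big[(m^2+4m+4)EZ^{-1}-m-3\big]\le10\varphi^2 .$$
By Lemma 1, the first term has squared norm at most $10\int\varphi^2d\Lambda$.

For the second term, $\|I_{[Y(y)=0]}\|=(1-S)^{n/2}\le e^{-m/2}\le2/(1+m)$. Minkowski's inequality then bounds its norm by $2\int\varphi\,d\Lambda$. □

The tail condition of TW is the following. As in their proofs, the bound does not depend on $h$.

**DEFINITION.** $K$ is *compatible* with a cdf $F_0$ if for each $a>0$ there is a constant $G$ such that, for all sufficiently small $h$, $K_h(y-x)\le G(1-F_0(y))$ whenever $|y-x|>a$.

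**THEOREM 2.** *Let $K$ be compatible with both $F_T$ and $F_C$, and let $n\to\infty$, $h\to0$, $nh\to\infty$. Put $v=\lambda(x)S(x)^{-1}\int K^2$, so that $0<v<\infty$ by the standing assumptions. Then*

a) *$\int\varphi\,d\Lambda=O(n^{-1/2})$ and $\|\hat\lambda-E\hat\lambda-L\|=O(n^{-1/2})$;*

b) *$\liminf nh\sigma_n^2\ge v$ and $\operatorname{Var}(\hat\lambda)/\sigma_n^2\to1$.*

PROOF. Choose $J=[x-a,x+a]$ and constants $s,c>0$ such that $S\ge s$ and $\lambda\le c$ on $J$. For small $h$, multiplying the two compatibility bounds gives $g^2\le G^2S$ off $J$. Thus
$$\varphi\le\frac{g}{ns}\ \text{ on }J,\qquad \varphi\le\frac{G\sqrt S}{1+nS}\le\frac{G}{\sqrt n}\ \text{ off }J.\tag{3}$$
Using $\lambda\le f/S$ off $J$ and substituting $u=S(y)$, we obtain
$$\int\varphi\,d\Lambda\le\frac{c}{ns}+G\int_0^\infty\frac{du}{\sqrt u\,(1+nu)}=\frac c{ns}+\frac{\pi G}{\sqrt n}.$$
By (3) again,
$$\int\varphi^2\,d\Lambda\le\frac{c\int K^2}{n^2s^2h}+\frac G{\sqrt n}\int\varphi\,d\Lambda=O(n^{-1}).$$
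Since $g\le(n+1)\varphi$, Theorem 1 applies, and (a) follows.

For (b), substitute $y=x-ht$. By dominated convergence, with dominating function $cK^2/s$,
$$n^2h\int_J\varphi^2S\,d\Lambda=\int_{|t|\le a/h}K^2(t)\,\frac{S(x-ht)\lambda(x-ht)}{(S(x-ht)+n^{-1})^2}\,dt\to v.\tag{4}$$
Hence $\liminf nh\sigma_n^2\ge v$, and in particular $n^{-1/2}=o(\sigma_n)$. By (a) and the triangle inequality, $\|\hat\lambda-E\hat\lambda\|=\sigma_n+o(\sigma_n)$. □

**REMARKS.** These concern the moment asymptotics in TW and are not used in Section 3.

(i) Compatibility with $F_T$ alone gives $E\hat\lambda\to\lambda(x)$. Off $J$ we have $g\le G$ and $g\lambda\le Gf_T$, so the mean formula of Theorem 1 applies. There $g\to0$ pointwise, so that part of the integral vanishes by dominated convergence. The part over $J$ tends to $\lambda(x)$ by the substitution used in (4).

(ii) Under the hypotheses of Theorem 2, (3) shows that the complement of $J$ contributes at most
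$$G^2\int_0^1 nu(1+nu)^{-2}\,du\le G^2n^{-1}\log(1+n)$$
to $\sigma_n^2$. If $K$ is compatible with $F$ itself, then $\varphi=O(n^{-1})$ off $J$ and the contribution is $O(n^{-1})$. So $nh\operatorname{Var}(\hat\lambda)\to v$ if either $h\log n\to0$ or $K$ is compatible with $F$.

(iii) Theorem 2(b) of TW asserts this limit with no such proviso, but some proviso is needed. Take $x=1$, $K(t)=1/\{\pi(1+t^2)\}$, and $1-F_T(y)=1-F_C(y)=(1+y)^{-2}$ for $y\ge0$. Both compatibility conditions hold, because $g(y)\le h(y-1)^{-2}$. Also $S\lambda=f/2$, and $g\ge h\sqrt S/(2\pi)$ for $y\ge0$ and $h\le1$. Therefore
$$\sigma_n^2\ge\frac{h^2}{8\pi^2}\int_0^1\frac{nu\,du}{(1+nu)^2}\sim\frac{h^2\log n}{8\pi^2n}.$$
With $h=(\log n)^{-1/4}$, our Theorem 2 gives $nh\operatorname{Var}(\hat\lambda)\to\infty$. The normality proof in TW relies on their variance formula. The proof below does not, and it covers this case as well.

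## 3. Asymptotic normality.

We use Lindeberg's theorem in the following form (Billingsley, 1995, Theorem 27.2). For each $n$, let $\xi_1,\dots,\xi_n$ be i.i.d. with mean zero, and let their sum have variance $\sigma_n^2\in(0,\infty)$. If
$$nE\big(\xi_1^2I_{[|\xi_1|>\varepsilon\sigma_n]}\big)=o(\sigma_n^2)\quad\text{for every }\varepsilon>0,$$
then $\sum\xi_i/\sigma_n\to N(0,1)$ in distribution.

**THEOREM 3** (Tanner and Wong). *In the setting of Section 1, with $\int K^2<\infty$ and $\lambda(x)>0$, let $K$ be compatible with both $F_T$ and $F_C$. If $n\to\infty$, $h\to0$ and $nh\to\infty$, then*
$$\frac{\hat\lambda-E\hat\lambda}{(\operatorname{Var}\hat\lambda)^{1/2}}\to N(0,1)\quad\text{in distribution.}$$

PROOF. Recall that $n^{-1/2}=o(\sigma_n)$. By Theorem 2 and Slutsky's lemma, it suffices to check Lindeberg's condition for $L=\sum\xi_i$. Fix $\varepsilon>0$. There are two steps.

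(i) The variable $\xi_1$ is $\delta_1\varphi(X_1)$ minus a nonnegative term. That term is at most $\int\varphi\,d\Lambda=O(n^{-1/2})$, which is below $\varepsilon\sigma_n$ for large $n$. Thus $|\xi_1|>\varepsilon\sigma_n$ forces $\varepsilon\sigma_n<\xi_1\le\delta_1\varphi(X_1)$, and (1) gives
$$nE\big(\xi_1^2I_{[|\xi_1|>\varepsilon\sigma_n]}\big)\le n\int_{\varphi>\varepsilon\sigma_n}\varphi^2S\,d\Lambda .\tag{5}$$

(ii) By (3), the set $\{\varphi>\varepsilon\sigma_n\}$ lies in $J$ for large $n$, and on $J$ we have $\varphi(x-ht)\le K(t)/(nhs)$. So the right side of (5) is at most
$$\frac{c}{nhs^2}\int_{K(t)>\varepsilon s\,nh\sigma_n}K^2(t)\,dt .$$
By Theorem 2(b), $(nh)^{-1}=O(\sigma_n^2)$ and $nh\sigma_n\to\infty$. Since $K^2$ is integrable, the last display is $o(\sigma_n^2)$. □
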